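\documentclass[10pt]{article}
\title{Proximal Methods with Local Solvers for Quasar-convex Functions:
the Optimal Rate $1/(N\log N)$ and the Radius Needed for Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\overline B}
\newcommand{\E}{\mathcal E}

\begin{document}
\maketitle

\begin{abstract}
\noindent
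On a locally Lipschitz $\kappa$-quasar-convex function, the best of $N$ proximal point iterates has error $O(1/N)$, even if the nonconvex subproblems are solved only to Clarke stationarity. We determine how far this bound can be improved when the proximal parameter $c$ is fixed, the dimension is unrestricted, and the reference minimizer lies within a known distance $R$ of the initial point. If the inner solver returns a stationary point that is no worse than its warm start, the optimal worst-case error over all randomized methods is $(2+o(1))R^2/(c\kappa^2N\log N)$, and a deterministic method attains it. The rate and the constant remain the same if each answer also minimizes its subproblem within a radius $r=o(R/(N\sqrt{\log N}))$. When $r\geq C_\kappa R\log N/N$, a deterministic method has error $O(R^2\log^2N/(cN^2))$. Hence, for fixed $\kappa$ and up to logarithmic factors, the error drops from order $1/N$ to order at most $1/N^2$ at the radius $R/N$.
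\end{abstract}

\section{Introduction} \label{sec:01}

Let $h:\R^n\to\R$ be locally Lipschitz and $\kappa$-quasar-convex with respect to a minimizer $x^\ast$, where $\norm{x^\ast}\leq R$, and put $h^\ast:=h(x^\ast)$. For a fixed $c>0$, a proximal step with center $p$ concerns the subproblem
\begin{equation}\label{eq:sub}
 \min_{x\in\R^n}F_p(x),\qquad F_p(x):=h(x)+\frac1{2c}\norm{x-p}^2 .
\end{equation}
This problem is nonconvex in general. Brito, Lara and Yuan \cite[Corollary~5.7 and Remark~5.9]{BLY} showed that it need not be solved globally: if $z_0=0$ and $z_k$ is any Clarke stationary point of $F_{z_{k-1}}$, then
\begin{equation}\label{eq:BLY}
 \min_{1\leq k\leq N}h(z_k)-h^\ast\leq\frac{R^2}{2c\kappa N}.
\end{equation}
For convex functions, a better choice of the centers gives the rate $1/N^2$ \cite{Guler}. We ask what the best choice of the centers can achieve in the setting of \eqref{eq:BLY}.

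A useful answer should allow for two features of local solvers that \eqref{eq:BLY} does not use. First, a descent method returns a point that is at least as good as its warm start. Stationarity together with descent is, for instance, the inner criterion of \cite{PLDMH}. Second, the returned point may minimize $F_p$ within some radius $r$, as with the solvers of \cite{CSY}. We denote by $\E_N(r)$ the least worst-case error that can be guaranteed with $N$ calls to such a solver (Definition~\ref{def:error}).

With global solutions of \eqref{eq:sub}, proximal point algorithms for quasar-convex functions are analyzed in \cite{ABKLY,BLL}, and the bound obtained there for \eqref{eq:sub} is again $O(1/N)$. For smooth quasar-convex functions, Hinder, Sidford and Sohoni \cite{HSS} obtained acceleration through a binary line search, with nearly matching first-order lower bounds. Mart\'inez-Rubio \cite{MR} accelerated the proximal point algorithm by running such a search on the Moreau envelope. There the function is $L$-smooth and $c=1/(2L)$, so the subproblems are strongly convex. Stationary proximal steps are used in the splitting methods of \cite{AS}. A different weakening of the proximal oracle, which rules out acceleration for convex composite problems, is studied in \cite{Garber}. We know of no published bound of order $o(1/N)$, and of no published lower bound beyond the convex one, for locally solved subproblems in the setting of \eqref{eq:BLY}.

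Several of our tools are borrowed. Hiding the minimizer in random orthogonal directions, behind a maximum of shifted affine functions, is standard \cite{GN,NY,WS}. Both of our algorithms use Polyak's step \cite{Polyak}, and the second adapts the line search of \cite{HSS,MR}. The new ingredients are a family of functions with narrow valleys of logarithmically varying heights, and a restart rule that balances progress in distance against progress in value.

\medskip

{\bf Contributions.} Let $\kappa\in\,]0,1]$ be fixed. The worst case below is taken over all dimensions, and the methods know $\kappa$, $c$, $R$, $r$ and $N$.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2.2em]
 \item \emph{Lower bound.} If $r=o(R/(N\sqrt{\log N}))$, every randomized method has worst-case error at least $(2-o(1))R^2/(c\kappa^2N\log N)$. This holds even if each call also gives the value and a subgradient of $h$ at the warm start, which the method chooses freely (Theorem~\ref{thm:lower}).

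 \item \emph{Matching algorithm.} Stationarity and descent alone allow a deterministic method to attain this bound, including the constant $2$ (Theorem~\ref{thm:upper}). So, with a descent solver, \eqref{eq:BLY} can be improved by a factor of order $\log N$ and by no more.

 \item \emph{Acceleration threshold.} If $r\geq C_\kappa R\log N/N$, then $\E_N(r)=O(R^2\log^2N/(cN^2))$. For $r\leq\sqrt{c\varepsilon}$, the number of calls needed for a small accuracy $\varepsilon$ is $\min\{R^2/(c\varepsilon),R/r\}$, up to logarithmic factors (Corollaries~\ref{cor:rate} and~\ref{cor:calls}).
\end{enumerate}

Section~\ref{sec:02} fixes the model. The lower bound is proved in Section~\ref{sec:03} and the two algorithms are analyzed in Section~\ref{sec:04}. Section~\ref{sec:05} combines these results and describes their scope, and Section~\ref{sec:06} lists open questions.

\section{Preliminaries and Basic Definitions} \label{sec:02}

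Norms are Euclidean, $\cB(x,r)$ is a closed ball, $[x,y]$ is a segment, and $\log$ is the natural logarithm. The Clarke subdifferential \cite{Clarke} is denoted by $\partial^C$. The numbers $\kappa\in\,]0,1]$, $c>0$ and $R>0$ are given.

\begin{definition}[Quasar-convexity; \cite{BLL,HSS}] \label{def:quasar}
A function $h:\R^n\to\R$ is \emph{$\kappa$-quasar-convex} with respect to a minimizer $x^\ast$ if
\begin{equation}\label{eq:quasar}
 h(\lambda x^\ast+(1-\lambda)x)-h^\ast\leq(1-\kappa\lambda)(h(x)-h^\ast),
 \quad \forall\,x\in\R^n,~\forall\,\lambda\in[0,1].
\end{equation}
We denote by $\mathcal Q$ the class of all locally Lipschitz functions of this kind with $\norm{x^\ast}\leq R$, in all dimensions $n$.
\end{definition}

\begin{definition}[Local solvers] \label{def:solver}
Let $r\geq0$. An \emph{$r$-solver} for $h$ receives a center $p$ and a warm start $w$, and returns an \emph{answer} $z$ such that:
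\begin{enumerate}[label=\textnormal{(S\arabic*)},leftmargin=2.8em]
 \item $\xi:=(p-z)/c\in\partial^Ch(z)$, that is, $0\in\partial^CF_p(z)$;
 \item $F_p(z)\leq F_p(w)$;
 \item $F_p(z)\leq F_p(x)$ for all $x\in\cB(z,r)$.
\end{enumerate}
It also reports $h(z)$, $h(w)$ and one element of $\partial^Ch(w)$. Its choices may depend on the earlier calls.
\end{definition}

Condition (S3) is void for $r=0$, and it implies (S1) for $r>0$. The function $F_p$ is continuous and coercive, and its global minimizers satisfy (S1)--(S3), so an admissible reply always exists.

\begin{definition}[Optimal error] \label{def:error}
A \emph{method} makes $N$ calls $(p_t,w_t)$ and outputs a point $w_{N+1}$. Each of its choices is a Borel function of a random seed and the earlier replies, and may depend on $n,\kappa,c,R,r,N$. We set
\[
 \E_N(r):=\inf_{\text{methods}}\ \sup_{h\in\mathcal Q}\ \sup_{\text{Borel $r$-solvers}}\mathbb E\,[h(w_{N+1})-h^\ast].
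\]
\end{definition}

The error $\E_N(r)$ is nonincreasing in $N$ and in $r$. For $\lambda>0$, replacing $h$ by $\lambda^2c\,h(\cdot/\lambda)$ changes $(c,R,r)$ into $(1,\lambda R,\lambda r)$ and multiplies all errors by $\lambda^2c$. Therefore \emph{all lemmas, algorithms and proofs in Sections~\ref{sec:02}--\ref{sec:04} are written for $c=1$}.

\begin{lemma}[{see \cite[Proposition~5.3]{BLY} and \cite{Polyak}}] \label{lem:basic}
Let $h\in\mathcal Q$, and let $z$ satisfy \textnormal{(S1)}.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item $\ip{\xi}{z-x^\ast}\geq\kappa(h(z)-h^\ast)$. In particular, $z$ is a minimizer if $\xi=0$.
 \item $\norm{z-x^\ast}^2\leq\norm{p-x^\ast}^2-\norm{\xi}^2-2\kappa(h(z)-h^\ast)$.
 \item If $\ip{\xi}{x-x^\ast}\geq\Delta>0$ and $x^+:=x-\Delta\xi/\norm{\xi}^2$, then $\norm{x^+-x^\ast}^2\leq\norm{x-x^\ast}^2-\Delta^2/\norm{\xi}^2$.
\end{enumerate}
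\end{lemma}

\begin{proof}
Letting $\lambda\downarrow0$ in \eqref{eq:quasar} gives (a) for gradients at points of differentiability. The inequality passes to limits and convex combinations, hence to $\partial^Ch(z)$. For (b) and (c), expand the squares.
\end{proof}

Summing (b) along the proximal point iterates gives \eqref{eq:BLY}.

\section{A Lower Bound for All Methods} \label{sec:03}

\subsection{Statement and a Scalar Inequality}

\begin{theorem}[Lower bound] \label{thm:lower}
For every $\kappa\in\,]0,1]$ and $\alpha\in\,]0,2[$ there are $\beta>0$ and $N_0$, depending only on $\kappa$ and $\alpha$, such that
\[
 \E_N(r)\geq\frac{\alpha R^2}{c\kappa^2N\log N}
 \qquad\text{whenever}\quad N\geq N_0,\quad 0\leq r\leq\frac{\beta R}{N\sqrt{\log N}}.
\]
\end{theorem}

The following heuristic explains the construction. The minimizer is a sum of orthogonal vectors of length about $1$, and each call reveals one of them. Let $v_t$ be the revealed part. An answer with value $a$ at distance $D$ from $v_t$ is compatible with Lemma~\ref{lem:basic}(a) if its residual has length $\kappa a/D$. Descent then forces the value to drop by $\kappa^2a^2/(2D^2)$. Meanwhile, $D^2$ grows by $1$ per call at every old point. This leads to $da/d(D^2)=-\kappa^2a^2/(2D^2)$, which is solved by $a=2/(\kappa^2\log D^2)$. The next lemma is the discrete inequality that we need.

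\begin{lemma}[Logarithmic profile] \label{lem:profile}
Let $0<b<2/\kappa^2$. There are $m,K>0$ with $(m+1)/K\leq1/8$ and $m(1-m/K)\geq\kappa b$ that have the following property. Put
\[
 \ell(y):=K+1+\log y-\frac1y,\qquad \psi(y):=\frac b{\ell(y)}\quad(y\geq1),
 \qquad\theta:=1-\frac{2(m+1)}K.
\]
Then, for all $D,q\geq1$,
\begin{equation}\label{eq:profile}
 \psi(D^2+\theta)+\frac{1+1/K}2\left(\frac m{D\,\ell(D^2)}\right)^2
 \leq\psi(q^2)+\frac12(q-D)^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $b<2/\kappa^2$, we can choose $m$ with $\kappa b<m<\sqrt{2b}$. For large $K$, the two stated conditions hold, and so does
\begin{equation}\label{eq:K}
 \frac{b\theta}{1+1/K}\geq\frac{(1+1/K)m^2}2+\frac{8b^2}{K^2}.
\end{equation}
Put $L:=\ell(D^2)\geq K$. The function $\ell$ is increasing and concave, and $\ell(y+1)-\ell(y)\geq1/y$ because $\log(1+1/y)\geq1/(y+1)$. Hence $\ell(D^2+\theta)\geq L+\theta/D^2$, and
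\[
 \psi(D^2)-\psi(D^2+\theta)\geq\frac{b\theta}{(1+1/K)D^2L^2}.
\]
The function $q\mapsto\ell(q^2)$ is positive and concave, so $u(q):=\psi(q^2)$ is convex. Also $|u'(D)|\leq4b/(DL^2)$. Therefore
\[
 \psi(q^2)+\frac12(q-D)^2\geq u(D)-\frac12u'(D)^2\geq\psi(D^2)-\frac{8b^2}{K^2D^2L^2}.
\]
The last two displays and \eqref{eq:K} give \eqref{eq:profile}.
\end{proof}

\subsection{The Hard Functions and the Simulated Replies}

Choose $b\in\,]0,2/\kappa^2[$ and $\tau\in\,]0,1/2]$ with $(1-\tau)(b-2\tau)\geq\alpha/\kappa^2$. Take $m,K,\ell,\psi,\theta$ from Lemma~\ref{lem:profile}, and set
\begin{gather*}
 A:=8(K+1),\qquad J:=N+1,\qquad \delta:=N^{-3},\qquad
 \varepsilon:=\frac{b-2\tau}{\log N},\\
 R^2:=\frac N{1-\tau},\qquad \rho^2:=\frac{\tau}{AN\log N},\qquad r:=\frac{\tau\rho}{100}.
\end{gather*}
Then $r/R=\beta/(N\sqrt{\log N})$ with $\beta$ independent of $N$. By scaling and monotonicity in $r$, it suffices to prove $\E_N(r)\geq\varepsilon$ for these parameters. In the rest of this section, $N$ exceeds a number that depends only on $\kappa,b,\tau$. We use that $R\to\infty$, $\rho R\to0$ and $\rho R\log N\to\infty$ as $N\to\infty$. The dimension $n$ will be chosen afterwards.

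\medskip

\noindent\emph{The minimizer.} Let $e_1,\ldots,e_J$ be a uniformly random orthonormal frame in $\R^n$, and put
\[
 v_t:=\sqrt{1+\tau}\,(e_1+\cdots+e_t)\quad(0\leq t\leq N),\qquad x^\ast:=v_N+\tau Re_J .
\]
Then $\norm{v_t}\leq\norm{x^\ast}=R$.

\medskip

\noindent\emph{The background.} For $1\leq t\leq J$, define the convex functions
\begin{align*}
 g_t(x)&:=R\max\Big\{0,\ \norm x-R,\ \max_{j\leq t}\tfrac12\big(1-\tfrac j{2J}-\ip{e_j}x\big)\Big\},\\
 g_\circ(x)&:=R\max\{\tfrac18,\ \norm x-R\},
\end{align*}
and put $g:=g_J$. Then $g(x^\ast)=0$, and $g(x)=g_t(x)=g_\circ(x)$ if $\norm x\geq3R$.

\medskip

\noindent\emph{The valleys.} Let $\mathbb B:=\cB(0,23R)$ and $I:=\lceil n(23R/\rho)^n\rceil$. The \emph{tips} $\zeta_{t,i}$, for $1\leq t\leq N$ and $1\leq i\leq I$, are independent uniform points of $\mathbb B$, independent of the frame and of the seed. Define the heights
\[
 a_t(\zeta):=\psi\big(1+\norm{\zeta-v_t}^2\big)-A\rho^2t,\qquad\zeta\in\mathbb B .
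\]
Since $\norm{\zeta-v_t}\leq24R$ and $A\rho^2N=\tau/\log N$, we have $\varepsilon\leq a_t(\zeta)\leq b/K$. Let $\varphi(u):=\min\{2u,u^\kappa\}$ for $u\geq0$. This function is Lipschitz, and $\varphi(u)=u^\kappa$ for $u\geq1/2$. Almost surely no tip equals $x^\ast$, and for $M\in\mathbb N$ we set
\begin{align*}
 f_{t,i}(x)&:=a_t(\zeta_{t,i})\,\varphi\left(\frac{\norm{x-x^\ast}}{\norm{\zeta_{t,i}-x^\ast}}\right)
 +M\dist\big(x,[x^\ast,\zeta_{t,i}]\big),\\
 h_M&:=\min\Big\{g,\ \min_{t,i}f_{t,i}\Big\}.
\end{align*}
Each function $f$ in this finite minimum is Lipschitz and nonnegative, and satisfies $f(\lambda x^\ast+(1-\lambda)x)\leq(1-\lambda)^\kappa f(x)$ for $\lambda\in[0,1]$. Since $(1-\lambda)^\kappa\leq1-\kappa\lambda$, we get $h_M\in\mathcal Q$ and $h_M(x^\ast)=0$.

\medskip

\noindent\emph{The simulated replies.} Fix a method. We run it against the following replies, which depend neither on $M$ nor on $e_J$. Given the call $(p_t,w_t)$, put
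\begin{gather*}
 D:=\max\{1,\norm{p_t-v_t}\},\qquad\eta:=\frac m{D\,\ell(D^2)},\qquad W_t:=20R+\frac tR\leq21R,\\
 \widehat y_t:=v_t+\min\{D-\eta-3\rho,\ W_t\}\,\frac{p_t-v_t}D .
\end{gather*}
Note that $\cB(\widehat y_t,\rho)\subset\mathbb B$. Let $i_t$ be the first index with $\zeta_{t,i_t}\in\cB(\widehat y_t,\rho)$, and call $y_t:=\zeta_{t,i_t}$ the \emph{candidate}. If there is no such index, put $i_t:=0$ and $y_t:=\widehat y_t$. Set
\[
 G_t:=a_t(y_t)+\tfrac12\norm{y_t-p_t}^2,\qquad
 \Phi_t:=\min_x\big\{g_\circ(x)+\tfrac12\norm{x-p_t}^2\big\}.
\]
\begin{itemize}[leftmargin=1.5em]
 \item If $G_t\leq\Phi_t$, answer $z_t:=y_t$ with the value $a_t(y_t)$. Otherwise, answer the point $z_t$ that attains $\Phi_t$, with the value $g_\circ(z_t)$.
 \item If $w_t=y_s$ for some $s<t$, take the least such $s$ and report the value $a_s(y_s)$ and the subgradient $p_s-y_s$ at $w_t$. Otherwise, report $g_t(w_t)$ and the least-norm subgradient of $g_t$ at $w_t$.
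\end{itemize}
The output of the method is $w_J$, and we put $p_J:=w_J$.

\begin{lemma}[General position] \label{lem:generic}
With probability tending to $1$ as $n\to\infty$, the simulated run has the following properties.
\begin{enumerate}[label=\textnormal{(G\arabic*)},leftmargin=2.8em]
 \item $i_t\geq1$ for every $t\leq N$.
 \item For every $j\leq J$, we have $|\ip{e_j}{x-x'}|\leq\delta\norm{x-x'}$ for all $x,x'$ in
 \[
  X_j:=\{0,v_{j-1}\}\cup\{p_t,w_t:\,t\leq j\}\cup\{y_t:\,t<j\}.
 \]
 In particular, $\norm{y_t-x^\ast}\geq\tau R/2$ for every $t\leq N$.
 \item The ball $\cB(y_t,r)$ misses $[x^\ast,\zeta_{s,i}]$ whenever $(s,i)\neq(t,i_t)$.
 \item For $t\leq J$, if $w_t\notin\{y_s:\,s<t\}$, then $w_t$ lies on no segment $[x^\ast,\zeta_{s,i}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1): The point $\widehat y_t$ is independent of the tips $\zeta_{t,i}$, so the probability of failure is at most $N(1-(\rho/(23R))^n)^I\leq Ne^{-n}$.

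\medskip

\noindent(G2): The set $X_j$ has at most $3J+2$ points. It is determined by the seed, the tips and $e_1,\ldots,e_{j-1}$. Given these data, $\mathbb E\ip{e_j}u^2\leq\norm u^2/(n-N)$ for every fixed $u$. Chebyshev's inequality and a union bound prove the first claim. The second follows from $\ip{e_J}{x^\ast-y_t}\geq\tau R-23\delta R$.

\medskip

\noindent(G3): We use two conditional laws.
\begin{itemize}[leftmargin=1.5em]
 \item Given the seed, the frame, the tips $\zeta_{s,i}$ with $s<t$, and the event $i_t\geq1$, the candidate $y_t$ is uniform in $\cB(\widehat y_t,\rho)$.
 \item Given the seed, the frame and all pairs $(i_t,y_t)$, which determine the run, an unselected tip $\zeta_{s,i}$ is uniform in $\mathbb B$ or in $\mathbb B\setminus\cB(\widehat y_s,\rho)$. Its density is at most $2/\operatorname{vol}(\mathbb B)$.
\end{itemize}
Let $\omega_n$ be the volume of the unit ball, and let $\Lambda(y)$ be the line through $x^\ast$ and $y$. The points of $\mathbb B$ within distance $\rho/2$ of a given line have volume at most
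\[
 46R\,\omega_{n-1}(\rho/2)^{n-1}=:\pi_n\,\omega_n\rho^n .
\]
Since $\omega_{n-1}\leq n\omega_n$, we have $n\pi_n\to0$. By the first law, except with probability $N^2\pi_n$, selected tips satisfy $\dist(y_t,\Lambda(y_s))>\rho/2$ for all $s<t$. By the second, except with probability $2N^2I\pi_n(\rho/(23R))^n\leq4N^2n\pi_n$, every unselected tip $\zeta$ satisfies $\dist(\zeta,\Lambda(y_t))>\rho/2$ for all $t$. Finally, under (G2), any tip $\zeta$ with $\dist(\zeta,\Lambda(y_t))>\rho/2$ satisfies
\[
 \dist(y_t,\Lambda(\zeta))=\frac{\norm{y_t-x^\ast}}{\norm{\zeta-x^\ast}}\dist(\zeta,\Lambda(y_t))
 >\frac{\tau\rho}{96}>r .
\]
This covers the unselected tips and the later candidates. For the earlier candidates, it suffices that $\rho/2>r$.

\medskip

\noindent(G4): Given the seed, the tips and $e_1,\ldots,e_N$, the run is fixed and $x^\ast$ is uniform on a sphere of positive dimension. A line meets this sphere in at most two points. So, almost surely, $w_t\neq x^\ast$, and $w_t\notin\Lambda(y_s)$ whenever $w_t\neq y_s$. By the two conditional laws, almost surely the line $\Lambda(w_t)$ contains no unselected tip and no selected tip $y_s$ with $s\geq t$. This proves (G4).
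\end{proof}

\begin{lemma}[Estimates for the candidates] \label{lem:candidates}
Under \textnormal{(G1)} and \textnormal{(G2)}, for every $t\leq N$:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item $\ip{p_t-y_t}{y_t-x^\ast}\geq\kappa a_t(y_t)$;
 \item $G_t\leq a_s(y_s)+\frac12\norm{y_s-p_t}^2$ for every $s<t$;
 \item if $G_t>\Phi_t$, then $\norm{z_t}>24R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\leq N$ and $x\in X_j$, (G2) gives
\begin{equation}\label{eq:increment}
 \Big|\norm{x-v_j}^2-\norm{x-v_{j-1}}^2-(1+\tau)\Big|
 \leq2\delta\sqrt{1+\tau}\,\norm{x-v_{j-1}}.
\end{equation}
The right-hand side is at most $\delta(\norm{x-v_{j-1}}^2+1+\tau)$. Thus $\norm{p_t-v_t}^2\geq(1-\delta)(1+\tau)\geq1$, and $D=\norm{p_t-v_t}$.

Fix $s<t$ and put $q:=\norm{y_s-v_t}$. For $x=y_s$ and $j>s$, the right-hand side of \eqref{eq:increment} is at most $\tau$. Hence
\[
 1\leq q^2-\norm{y_s-v_s}^2\leq2(t-s).
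\]
Since $\psi$ is decreasing, $\norm{y_s-v_s}\leq W_s+\rho$ and $\rho R$ is small, we obtain
\begin{equation}\label{eq:old}
 a_s(y_s)\geq\psi(q^2)-A\rho^2(t-1),\qquad q\leq W_s+\rho+\frac{t-s}{20R}\leq W_t-\rho .
\end{equation}
Put $d:=\norm{p_t-y_t}$. Applying (G2) with all $j>t$ gives
\begin{equation}\label{eq:hidden}
 |\ip{p_t-y_t}{x^\ast-v_t}|\leq\delta(2N+R)d\leq\rho d .
\end{equation}
We prove (a) and (b) in two cases.

\medskip

\noindent\emph{Case 1: $D-\eta-3\rho\leq W_t$.} Here $D\leq22R$ and $d\leq\eta+4\rho$, and
\[
 D(\eta+4\rho)\leq\frac mK+88\rho R\leq\frac{m+1}K\leq\frac18 .
\]
Therefore $1+\norm{y_t-v_t}^2\geq1+(D-d)^2\geq D^2+\theta$, so
\[
 a_t(y_t)\leq\psi(D^2+\theta)-A\rho^2t,\qquad
 \tfrac12d^2\leq\tfrac12(1+1/K)\eta^2+A\rho^2 .
\]
Adding these bounds and using \eqref{eq:profile} and \eqref{eq:old} proves (b). Next,
\[
 \ip{p_t-y_t}{y_t-v_t}=\ip{p_t-y_t}{p_t-v_t}-d^2
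 \geq(\eta+2\rho)D-(\eta+4\rho)^2\geq\eta D-\eta^2+\rho,
\]
because $D\geq1$ and $8\eta+16\rho\leq1$. By \eqref{eq:hidden} and $d\leq1$,
\[
 \ip{p_t-y_t}{y_t-x^\ast}\geq\eta D-\eta^2\geq\frac{m(1-m/K)}{\ell(D^2)}
 \geq\kappa\psi(D^2)\geq\kappa a_t(y_t).
\]

\noindent\emph{Case 2: $d_0:=D-W_t>\eta+3\rho$.} By \eqref{eq:old},
\[
 d\leq d_0+\rho\leq D-q\leq\norm{p_t-y_s},\qquad\norm{y_t-v_t}\geq W_t-\rho\geq q .
\]
The second inequality gives $a_t(y_t)\leq a_s(y_s)$, and (b) follows. Since $\norm{y_t-\widehat y_t}\leq\rho\leq d_0/3$, \eqref{eq:hidden} gives
\[
 \ip{p_t-y_t}{y_t-x^\ast}\geq(d_0-\rho)W_t-2\rho(d_0+\rho)\geq\tfrac13d_0W_t\geq20\rho R .
\]
On the other hand, $a_t(y_t)\leq\psi(N)\leq b/\log N\leq20\rho R$. This proves (a).

\medskip

\noindent(c): In both cases, $d\leq1+\max\{0,D-20R\}$. Moreover,
\[
 \Phi_t\geq\max\{R/8,\ R\norm{p_t}-\tfrac32R^2\}.
\]
If $\norm{p_t}\leq19R$, then $G_t\leq b/K+1/2\leq\Phi_t$. If $\norm{p_t}=(19+u)R$ with $u\in[0,6]$, then
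\[
 G_t\leq b/K+\tfrac12(1+uR)^2\leq(1+3u)R^2\leq(17+u)R^2\leq\Phi_t .
\]
So $G_t>\Phi_t$ requires $\norm{p_t}>25R$. In that case $\norm{z_t-p_t}\leq R$, since $g_\circ$ is convex and $R$-Lipschitz.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an outcome that satisfies (G1)--(G4). We show that, for all large $M$, the simulated replies are admissible for $h_M$ and $h_M(w_J)\geq\varepsilon$. Note that $f_{t,i}\to+\infty$ as $M\to\infty$, uniformly on compact sets that miss $[x^\ast,\zeta_{t,i}]$.

\medskip

\noindent\emph{The background.} We have
\begin{equation}\label{eq:background}
 g(x)\geq g_\circ(x)\geq R/8>b/K\qquad\text{if }\dist(x,X_J)\leq r .
\end{equation}
This is clear when $\norm x\geq R+1/8$. Otherwise (G2) gives $\ip{e_J}x\leq r+\delta(R+1)\leq1/4$, so the term $j=J$ in $g$ is at least $R/8$.

We also have $g=g_t$ near $w_t$. This is clear when $\norm{w_t}>3R$. Otherwise $|\ip{e_j}{w_t}|\leq3\delta R<1/(4J)$ for all $j\geq t$, so at $w_t$ the affine term with index $t$ is strictly larger than those with $j>t$.

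\medskip

\noindent\emph{The candidates.} Fix $t$ and write $y:=y_t$, $a:=a_t(y)$ and $f:=f_{t,i_t}$. We claim that, for large $M$,
\begin{equation}\label{eq:valley}
 f(x)+\tfrac12\norm{x-p_t}^2\geq G_t,\qquad\forall\,x\in\cB(y,r).
\end{equation}
The left-hand side is the sum of $M\dist(x,[x^\ast,y])$ and a function that is Lipschitz on the ball and independent of $M$. Projection onto $[x^\ast,y]$ maps the ball into itself. So, for large $M$, it suffices to consider $x=y-u(y-x^\ast)$ with $0\leq u\leq r/\norm{y-x^\ast}\leq1/2$. For such $u$,
\[
 \varphi(1-u)=(1-u)^\kappa\geq1+\kappa\log(1-u)\geq1-\kappa u-u^2 .
\]
The difference of the two sides of \eqref{eq:valley} is therefore at least
\[
 u\big(\ip{p_t-y}{y-x^\ast}-\kappa a\big)+u^2\big(\tfrac12\norm{y-x^\ast}^2-a\big).
\]
This is nonnegative by Lemma~\ref{lem:candidates}(a), (G2) and $a\leq b/K$, which proves the claim.

By (G3), $h_M=\min\{g,f\}$ on $\cB(y,r)$ for large $M$. By \eqref{eq:background}, $h_M=f$ near $y$. Thus $h_M(y_t)=a_t(y_t)$, and $y_t$ is a local minimizer of $F_{p_t}$, so $p_t-y_t\in\partial^Ch_M(y_t)$.

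\medskip

\noindent\emph{The warm starts and the output.} If $w_t$ is not an earlier candidate, (G4) gives $h_M=g=g_t$ near $w_t$ for large $M$. Together with the previous step, this shows that all reports at $w_1,\ldots,w_N$ are correct. With \eqref{eq:background}, it also gives $h_M(w_J)\geq\varepsilon$.

\medskip

\noindent\emph{The answers.} If $G_t\leq\Phi_t$, then \eqref{eq:background} gives $g+\frac12\norm{\cdot-p_t}^2\geq\Phi_t\geq G_t$ on $\cB(y_t,r)$. With \eqref{eq:valley}, this proves (S3). If $G_t>\Phi_t$, then $\cB(z_t,r)$ misses $\mathbb B$ by Lemma~\ref{lem:candidates}(c). So $h_M=g=g_\circ$ on this ball for large $M$, and (S3) holds again. In both cases the reported value is correct, (S1) follows from (S3), and
\[
 F_{p_t}(z_t)=\min\{G_t,\Phi_t\}.
\]
If $w_t$ is an earlier candidate, then $F_{p_t}(w_t)\geq G_t$ by Lemma~\ref{lem:candidates}(b). Otherwise $F_{p_t}(w_t)\geq\Phi_t$ by \eqref{eq:background}. Hence (S2) holds.

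\medskip

\noindent\emph{Fixing the instance.} Let $\mathcal A_M$ be the event that all simulated replies are admissible for $h_M$ and $h_M(w_J)\geq\varepsilon$. Let $\nu>0$. By Lemma~\ref{lem:generic} and Fatou's lemma, we can choose $n$ and then $M$ such that $\mathbb P(\mathcal A_M)>1-\nu$. By Fubini's theorem, we can fix the frame and the tips so that $\mathcal A_M$ has probability greater than $1-\nu$ over the seed alone.

Now $h_M\in\mathcal Q$ is a fixed function. Consider the solver that gives the simulated reply whenever it is admissible. Otherwise it returns the lexicographically least global minimizer of the subproblem, with true values and the least-norm subgradient. This is an $r$-solver, and on $\mathcal A_M$ the actual run is the simulated one. The expected error is thus at least $(1-\nu)\varepsilon$. Since $\nu$ and the method were arbitrary, $\E_N(r)\geq\varepsilon$.
\end{proof}

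\section{Algorithms with Local Solvers} \label{sec:04}

Both algorithms stop as soon as an answer has $\xi=0$, because that answer is optimal. Neither uses the reports at the warm start.

\subsection{The Optimal Rate under Stationarity and Descent}

Algorithm~\ref{alg:restart} takes ordinary proximal steps until one Polyak step would make enough progress in distance to pay for all steps since the last restart. While this does not happen, the residuals are bounded from below, and descent makes progress in value.

\begin{algorithm}[ht]
\caption{Proximal point algorithm with Polyak restarts} \label{alg:restart}
\textbf{Input:} $\lambda>0$ and an integer $T\geq2$. Set $\varepsilon:=2\lambda/(\kappa^2\log T)$, $p:=0$ and $k:=1$.

\textbf{Iteration:} Call the solver with center and warm start $p$, and obtain $z$ and $\xi=p-z$. Let $\bar h$ be the least value of all answers so far, including $z$, and put $\Delta:=h(z)-\bar h+\varepsilon$. If
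\begin{equation}\label{eq:test}
 \big(\norm\xi+\kappa\Delta/\norm\xi\big)^2\geq\lambda k,
\end{equation}
set $p:=z-\kappa\Delta\xi/\norm\xi^2$ and $k:=1$. Otherwise set $p:=z$, and replace $k$ by $k+1$ if $k<T$ and by $1$ if $k=T$.

\textbf{Output:} The best answer of the first $N$ calls.
\end{algorithm}

\begin{theorem}[Logarithmic improvement] \label{thm:upper}
Let $N$ be larger than a suitable absolute constant. With $T:=\lfloor N/\log^3N\rfloor$ and $\lambda:=R^2/(N-T(2+\log T)^2)$, the output $z$ of Algorithm~\ref{alg:restart}, applied to $ch$, satisfies
\[
 h(z)-h^\ast\leq\frac{2\lambda}{c\kappa^2\log T}
 =\left(2+O\Big(\frac{\log\log N}{\log N}\Big)\right)\frac{R^2}{c\kappa^2N\log N}
\]
for every $h\in\mathcal Q$ and every $0$-solver. The implied constant is absolute.
\end{theorem}

\begin{proof}
Suppose that all $N$ answers have value greater than $h^\ast+\varepsilon$. Then $0<\Delta\leq h(z)-h^\ast$ at every call. By Lemma~\ref{lem:basic}, $\norm{p-x^\ast}^2$ never increases.

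Split the calls into \emph{runs}, with a new run whenever $k$ is set to $1$. If \eqref{eq:test} ends a run of length $k$, then the last iteration decreases $\norm{p-x^\ast}^2$ by at least
\[
 \norm\xi^2+2\kappa\Delta+\kappa^2\Delta^2/\norm\xi^2\geq\lambda k .
\]
Call a run \emph{full} if it has $T$ calls and \eqref{eq:test} fails at all of them. Write $h_k,\xi_k,\Delta_k,\bar h_k$ for the data of its $k$th call, where $h_k$ is the value of the answer. By (S2),
\begin{equation}\label{eq:descent}
 h_{k-1}-h_k\geq\tfrac12\norm{\xi_k}^2,\qquad2\leq k\leq T .
\end{equation}
Call a full run \emph{low} if $h_T-h^\ast<\lambda/(2\kappa)$. Any other full run decreases $\norm{p-x^\ast}^2$ by at least $\lambda T$, by \eqref{eq:descent} and Lemma~\ref{lem:basic}(b). So the completed runs that are not low contain at most $R^2/\lambda$ calls in total.

To count the low runs, consider a full run and put
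\[
 a:=\frac{\kappa^2}{2\lambda},\qquad u_k:=h_k-\bar h_1+\varepsilon\leq\Delta_k .
\]
The failure of \eqref{eq:test} at $k=1$ gives $4\kappa\Delta_1<\lambda$, so $au_k\leq au_1<1/8$. Its failure at step $k$ gives $\norm{\xi_k}^2>\kappa^2\Delta_k^2/(\lambda k)$. If $u_T>0$, then \eqref{eq:descent} yields $u_{k-1}\geq u_k+au_k^2/k$, and hence
\[
 \frac1{u_k}-\frac1{u_{k-1}}\geq\frac a{k+au_k}\geq\frac a{k+1},\qquad
 \frac1{u_T}\geq8a+\sum_{k=2}^T\frac a{k+1}\geq a(6+\log T).
\]
Thus $u_T\leq1/(a(6+\log T))$, whatever the sign of $u_T$. Since $\varepsilon=1/(a\log T)$,
\[
 h_T=\bar h_1+u_T-\varepsilon\leq\bar h_1-\frac6{a(6+\log T)\log T}.
\]
So each full run improves on all earlier runs by at least this amount. The final values of the low runs lie in an interval of length $\lambda/(2\kappa)\leq1/(4a)$. Hence there are at most $1+(6+\log T)(\log T)/24$ low runs. Allowing for one unfinished run, we get
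\[
 N\leq\frac{R^2}\lambda+T\Big(2+\frac{(6+\log T)\log T}{24}\Big)
 <\frac{R^2}\lambda+T(2+\log T)^2=N,
\]
a contradiction. The asymptotic form follows from $T(2+\log T)^2=O(N/\log N)$ and $\log T=\log N-O(\log\log N)$.
\end{proof}

\begin{remark}[Comparison with the plain algorithm]
For the convex function $h(x):=R|x-R|/(2cN)$ on $\R$, the error after $N$ exact proximal steps from $0$ is $R^2/(4cN)$. So the plain proximal point algorithm does not attain the rate of Theorem~\ref{thm:upper}, even with global solutions.
\end{remark}

\subsection{Acceleration under Minimality on Small Balls}

Condition (S2) compares an answer with a point known before the call. Condition (S3) also compares it with later answers, provided that they are close. Algorithm~\ref{alg:phase} keeps its line search short enough to use this comparison.

\begin{algorithm}[ht]
\caption{Halving the error with an $r$-solver, $0<r\leq R$} \label{alg:phase}
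\textbf{Input:} $\varepsilon\in\,]0,R^2]$ and an earlier answer $y$. Set $v:=0$ and $\bar s:=r/(24R)$.

\textbf{Round:} For $s\in[0,\bar s]$, a call at $s$ has center $p_s:=y+s(v-y)$ and warm start $y$. It gives $z_s$, $\xi_s$ and $E_s:=F_{p_s}(z_s)$. Call $s$ \emph{good} if $E_s\leq h(y)-\kappa\varepsilon s/4$.
\begin{enumerate}[label=\textnormal{(\arabic*)},leftmargin=2.2em]
 \item Call at $\bar s$. If $\bar s$ is good, set $y:=z_{\bar s}$ and end the round.
 \item Call at $0$, which is good by (S2). Bisect $[0,\bar s]$, keeping a good left endpoint $s$ and a right endpoint $s'$ that is not good, until $s'-s\leq\kappa\varepsilon/(32R^2)$.
 \item If $\xi_s$ or $\xi_{s'}$ has norm at least $r/3$, let $y$ be the corresponding answer and end the round.
 \item Set $y:=z_s$, and replace $v$ by the projection of $v-\kappa\varepsilon\xi_s/(2\norm{\xi_s}^2)$ onto $\cB(0,R)$.
\end{enumerate}
\end{algorithm}

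\begin{lemma}[One phase] \label{lem:phase}
Suppose that the input satisfies $\norm{y-x^\ast}\leq2R$ and $h(y)-h^\ast\leq2\varepsilon$. Put $Q:=2+\lceil\log_2(32R^2/(\kappa\varepsilon))\rceil$. Then all answers in Algorithm~\ref{alg:phase} lie in $\cB(x^\ast,2R)$, and one of the first
\[
 N_\varepsilon:=\left\lceil\frac{288R}{\kappa r}
 +Q\Big(1+\frac{72\varepsilon}{r^2}+\frac{5R}{\kappa\sqrt\varepsilon}\Big)\right\rceil
\]
answers has value at most $h^\ast+\varepsilon$.
\end{lemma}

\begin{proof}
We always have $\norm{v-x^\ast}\leq2R$. The centers are convex combinations of $y$ and $v$, so the first claim follows by induction from Lemma~\ref{lem:basic}(b). Consequently $\norm{v-y}\leq4R$, and the centers of one round lie on a segment of length at most $r/6$ that starts at $y$.

Suppose that the first $N_\varepsilon$ answers all have value greater than $h^\ast+\varepsilon$. Consider
\[
 V:=h(y)-h^\ast+\varepsilon\norm{v-x^\ast}^2/R^2,
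\]
which is nonnegative and initially at most $3\varepsilon$. Recall that $h(z_s)=E_s-\frac12\norm{\xi_s}^2$.

A round that ends in (1) decreases $V$ by at least $\kappa\varepsilon r/(96R)$. By (S2), every call has $E_s\leq h(y)+r^2/72$. So a round that ends in (3) decreases $V$ by at least $r^2/18-r^2/72=r^2/24$.

If a round reaches (4), then $\norm{z_s-z_{s'}}\leq r/3+r/6+r/3<r$. With $\sigma:=s'-s$, condition (S3) at $z_{s'}$ gives
\[
 E_{s'}\leq F_{p_{s'}}(z_s)\leq E_s+\sigma\ip{\xi_s}{v-y}+8\sigma^2R^2 .
\]
Since $s$ is good and $s'$ is not, $E_{s'}-E_s>-\kappa\varepsilon\sigma/4$. As $8\sigma R^2\leq\kappa\varepsilon/4$, it follows that $\ip{\xi_s}{v-y}\geq-\kappa\varepsilon/2$. By Lemma~\ref{lem:basic}(a),
\[
 \ip{\xi_s}{v-x^\ast}=(1-s)\ip{\xi_s}{v-y}+\norm{\xi_s}^2+\ip{\xi_s}{z_s-x^\ast}
 \geq\kappa\varepsilon/2 .
\]
The projection does not increase the distance to $x^\ast$. By Lemma~\ref{lem:basic}(c) and $E_s\leq h(y)$, the round decreases $V$ by at least
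\[
 \frac12\norm{\xi_s}^2+\frac{\kappa^2\varepsilon^3}{4R^2\norm{\xi_s}^2}
 \geq\frac{\kappa\varepsilon^{3/2}}{\sqrt2\,R}.
\]
The numbers of completed rounds of the three kinds are therefore at most $288R/(\kappa r)$, $72\varepsilon/r^2$ and $5R/(\kappa\sqrt\varepsilon)$. A round of the first kind uses one call, the others use at most $Q$, and an unfinished round uses fewer than $Q$. The total is less than $N_\varepsilon$, a contradiction.
\end{proof}

\begin{theorem}[Acceleration with a local solver] \label{thm:radius}
There is an absolute constant $C_0\geq1$ with the following property. For $0<r\leq R$ and $0<\varepsilon\leq R^2/(2c)$, a deterministic method finds a point with value at most $h^\ast+\varepsilon$, for every $h\in\mathcal Q$ and every $r$-solver, in at most
\[
 \frac{C_0}\kappa\left(\frac Rr+\frac R{\sqrt{c\varepsilon}}\right)\log\frac{R^2}{\kappa c\varepsilon}
\]
calls.
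\end{theorem}

\begin{proof}
First take $\lceil R/(\kappa r)\rceil$ plain proximal steps from $0$. By \eqref{eq:BLY} and Lemma~\ref{lem:basic}(b), the best answer has error at most $Rr/2$ and lies in $\cB(x^\ast,R)$. If $\varepsilon\geq Rr/2$, we are done.

Otherwise, let $j_0$ be the largest integer with $2^{j_0}\varepsilon<Rr/2$, and put $\varepsilon_j:=2^j\varepsilon$. For $j=j_0,\ldots,0$, run Algorithm~\ref{alg:phase} with parameter $\varepsilon_j$ for $N_{\varepsilon_j}$ calls, starting from the best answer so far. By Lemma~\ref{lem:phase}, the final error is at most $\varepsilon$. The bound on the number of calls follows from
\[
 j_0+1\leq\log_2\frac{R^2}\varepsilon\leq\frac{2R}{\sqrt\varepsilon},\qquad
 \sum_j\frac{\varepsilon_j}{r^2}\leq\frac Rr,\qquad
 \sum_j\frac1{\sqrt{\varepsilon_j}}\leq\frac4{\sqrt\varepsilon},
\]
and from $Q=O(\log(R^2/(\kappa\varepsilon)))$ in every phase.
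\end{proof}

\section{Consequences and Scope of the Results} \label{sec:05}

\begin{corollary}[Optimal rate and acceleration threshold] \label{cor:rate}
Fix $\kappa\in\,]0,1]$, and put $C_\kappa:=6C_0/\kappa$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em]
 \item If $r_NN\sqrt{\log N}/R\to0$, in particular if $r_N=0$, then
 \[
  \lim_{N\to\infty}N\log N\cdot\E_N(r_N)=\frac{2R^2}{c\kappa^2}.
 \]
 \item If $N$ is large and $r\geq C_\kappa R\log N/N$, then $\E_N(r)\leq C_\kappa^2R^2\log^2N/(cN^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. For (b), apply Theorem~\ref{thm:radius} with the radius $r_0:=C_\kappa R\log N/N$ and $\varepsilon:=r_0^2/c$. For large $N$, the logarithm in that theorem is at most $3\log N$, so at most $N$ calls are used.
\end{proof}

\begin{corollary}[Number of calls] \label{cor:calls}
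Let $0\leq r\leq\sqrt{c\varepsilon}$, $X:=R^2/(c\varepsilon)$ and $S:=\min\{X,R/r\}$, with $R/0:=+\infty$. There are $C$ and $X_0$, depending only on $\kappa$, such that for $X\geq X_0$ the least $N$ with $\E_N(r)\leq\varepsilon$ satisfies
\[
 \frac S{C\log X}\leq N\leq CS\log X .
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:BLY} if $S=X$, and from Theorem~\ref{thm:radius} otherwise. For the lower bound, take $\beta$ and $N_0$ from Theorem~\ref{thm:lower} with $\alpha=1$, let $C>\max\{1,1/\beta\}$, and put $N':=\lfloor S/(C\log X)\rfloor$. Since $\sqrt X\leq S\leq X$, for large $X$ we have $N'\geq\max\{N_0,3\}$ and $N'\log N'\leq S/C$. Hence $r\leq\beta R/(N'\sqrt{\log N'})$, and Theorem~\ref{thm:lower} gives $\E_{N'}(r)\geq C\varepsilon>\varepsilon$.
\end{proof}

\begin{remark}[Minimax problems]
The estimate \eqref{eq:BLY} is the case without a maximization variable of the gap estimate in \cite[Corollary~5.7]{BLY}. By Theorem~\ref{thm:lower}, for a fixed proximal parameter, no choice of the centers improves that gap estimate by more than a factor $O(\log N)$. Our two algorithms concern minimization only.
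\end{remark}

\begin{remark}[Strong quasar-convexity]
If $h$ is $(\kappa,\gamma)$-strongly quasar-convex and $\mu:=\kappa\gamma/(2-\kappa)$, then $h(x)-h^\ast\geq\frac\mu2\norm{x-x^\ast}^2$ \cite[equation~(10)]{BLL}. By Theorem~\ref{thm:upper}, Algorithm~\ref{alg:restart} then halves a known bound on the distance to $x^\ast$ in $O\big(1/(c\mu\log\frac1{c\mu})\big)$ calls, as $c\mu\to0$ with $\kappa$ fixed. The contraction factor $(1+c\mu)^{-1}$ of \cite[Remark~5.9]{BLY} requires order $1/(c\mu)$ calls for the same guarantee. We do not prove a matching lower bound for this class.
\end{remark}

\begin{remark}[Scope of the lower bound]
The hard functions have large dimension and large Lipschitz constants, and the solver selects among the admissible answers adversarially. This matches \eqref{eq:BLY}, which is uniform in all three respects. Additional structure can change the conclusion. For instance, if $h+\frac1{2c}\norm\cdot^2$ is convex, then every stationary point of \eqref{eq:sub} is a global minimizer, and Theorem~\ref{thm:radius} applies with $r=R$. Only calls are counted, and the method does not see the inner iterates of the solver.
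\end{remark}

\section{Conclusions} \label{sec:06}

For quasar-convex functions in unrestricted dimension and a fixed proximal parameter, stationarity and descent give the optimal error $(2+o(1))R^2/(c\kappa^2N\log N)$. Acceleration requires that the answers minimize their subproblems within a radius of order $R/N$, and such a radius is sufficient, both up to logarithmic factors.

We leave open the behavior of $\E_N(r)$ for $r$ between $R/(N\sqrt{\log N})$ and $R\log N/N$, and the optimal rate when the proximal parameter may vary from call to call.

\end{document}
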